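# Cubic Complementarity Relations for the Cone of Positive Polynomials and Related Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noyan, Papp, Rudolf and Alizadeh showed that the complementary pairs of the cone of positive univariate polynomials satisfy too few bilinear identities to give an analogue of the semidefinite equation $XS+SX=0$. We show that identities of degree three suffice. For polynomials of even degree $d\ge4$ on the line, and of degree $d\ge2$ on the half-line, we give two explicit systems of $d+1$ equations of degree at most three in the coefficients and the moments, with no auxiliary variables. The first has full rank at generic complementary pairs with nonzero polynomial, so for almost all data it yields a locally quadratically convergent Newton method. The second defines the central path of the log-determinant barrier of the moment cone, and it extends to matrix polynomials. In the scalar case the two systems are complete: every polynomial identity valid on the complementarity set, multiplied by a power of the leading coefficient, lies in the ideal that they generate. For nonnegative forms of degree $2n\ge4$ in $m\ge3$ variables, by contrast, identities of full rank on a dense set of complementary pairs need degree at least $n+2$, and, for fixed $n$, degree exponential in $m$.

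**Keywords.** Optimality conditions, positive polynomials, moment cone, complementary slackness, Bezoutian, central path

## Introduction

In this paper we determine the polynomial complementarity conditions of the cone of positive polynomials. Our main result is that equations of degree three do for this cone what bilinear equations do for symmetric cones, and that equations of higher degree add nothing as long as the leading coefficient is nonzero.

In semidefinite programming the product $XS+SX$ has two uses. Set to zero, it completes the feasibility constraints to a square system that is generically nonsingular at the optimum. Set to a multiple of the identity, it defines the central path [1]. A problem over positive polynomials of degree $d$ can be put in this form by means of Gram matrices [13], but this takes on the order of $d^2$ variables, and the optimal Gram matrix is often not unique.

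Noyan, Papp, Rudolf and Alizadeh [14] therefore asked for the simplest complementarity conditions in the original $2(d+1)$ variables. They proved that there are only four independent bilinear ones on the line, and two on an interval. Later work developed the bilinear theory. Gowda and Tao [9] identified the bilinear relations of a cone with the Lie algebra of its automorphism group, and Orlitzky [15] found the sharp upper bound on their number. Papp and Yıldız [16] avoid Gram matrices by using a barrier method for non-symmetric cones. These results do not supply the missing equations.

We prove the following, for even $d\ge4$ on the line and for $d\ge2$ on the half-line.

1. The bilinear relations, together with some rows of a Bezout matrix, form a system of $d+1$ equations that is locally equivalent to the complementarity system of linear programming at generic pairs with nonzero polynomial (Theorem 8).
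2. A second system of $d+1$ equations of degree at most three defines the central path. A version of it holds for symmetric matrix polynomials, and in degree zero that version is $XS+SX=2\mu I$ (Theorem 12 and Corollary 13).
3. Once the leading coefficient is inverted, the two scalar systems generate the ideal of *all* polynomial complementarity relations (Theorem 16).

We also show that this is special to one variable. Among cones of nonnegative forms in at least two variables, relations of degree at most three have generic full rank only for quadratic forms and for binary forms (Corollary 20). Our statements about Newton's method are local, and we claim no iteration bound.

Several ingredients come from other fields. The determinant formula of Lemma 7 is in substance the known fact that the binary discriminant is a free divisor in the sense of Saito [17]; see D'Andrea and Chipalkatti [5] and, for the Bezout form and its history, Buchweitz, Ebeling and Graf von Bothmer [2]. In the scalar case, the coefficients of the cubic part of our second system are those of the Atiyah–Hitchin Poisson bracket, as written in moment coordinates by Faybusovich and Gekhtman [7]. On the line, the complementarity set is Zariski dense in a union of conormal varieties of multiple root loci, which Lee and Sturmfels [12] parametrize. Theorem 16 gives the equations of this union. Its proof proceeds by successive restrictions of symmetric polynomials, an idea that we take from Feigin and Stoyanovsky [8].

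Section 1 introduces the complementarity degree of a cone, and Section 2 collects the background on positive polynomials and Bezoutians. Section 3 contains the main results. Section 4 treats related univariate cones and forms in several variables.

### Notation

We identify a polynomial $p(t)=p_0+\dots+p_dt^d$ with its coefficient vector, and write $\langle p,c\rangle=\sum_kp_kc_k$. The moment vectors are $v(t)=(1,t,\dots,t^d)^\top$ and $v(\infty)=(0,\dots,0,1)^\top$. A nonzero $p$ has a root of multiplicity $d-\deg p$ at $\infty$. The discriminant $\operatorname{Disc}(p)$ is that of the corresponding binary form. It is irreducible of degree $2d-2$.

For a polynomial $h(x_1,\dots,x_r)$, we write $[h]$ for the result of replacing each monomial $x_1^{k_1}\cdots x_r^{k_r}$ by $c_{k_1}\cdots c_{k_r}$. In particular, $[p]=\langle p,c\rangle$.

## 1 Polynomial Complementarity Relations

Let $\mathcal K\subset\mathbb R^N$ be a proper cone. Its complementarity set
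$$C(\mathcal K)=\{(p,c)\in\mathcal K\times\mathcal K^*\mid\langle p,c\rangle=0\}$$
is homeomorphic to $\mathbb R^N$, by a result of Güler [14, Theorem 2]. A useful description of it therefore consists of $N$ equations with independent gradients.

**Definition 1** *A* relation *for $\mathcal K$ is a real polynomial $F(p,c)$ that vanishes on $C(\mathcal K)$. The* rank *of a family of relations at a pair is the dimension of the span of their gradients there. The* complementarity degree *$\delta(\mathcal K)$ is the least $D$ for which the relations of degree at most $D$ have rank $N$ on a dense subset of $C(\mathcal K)$. It is infinite if there is no such $D$.*

**Lemma 2** *The bihomogeneous components of a relation are relations, and each nonzero component has positive degree in both $p$ and $c$. In particular, relations of degree at most two are bilinear. Linearly isomorphic cones have the same complementarity degree.*

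**Proof.** The set $C(\mathcal K)$ is invariant under separate positive scalings of $p$ and $c$, and it contains $\mathcal K\times\{0\}$ and $\{0\}\times\mathcal K^*$. For nonsingular $A$, the map $(p,c)\mapsto(Ap,A^{-\top}c)$ takes $C(\mathcal K)$ onto $C(A\mathcal K)$. ∎

For example, the positive semidefinite cone has $\delta=2$, because $XS+SX$ has full rank at the strictly complementary pairs [1], and these are dense.

## 2 Positive Polynomials, Moments and Bezoutians

We treat two cases together.

- **The line:** $\Omega=\mathbb R$, $g(t)=1$, and $d=2n\ge4$.
- **The half-line:** $\Omega=[0,\infty)$, $g(t)=t$, and $d\ge2$.

Let $N=d+1$, and let $\mathcal P\subset\mathbb R^N$ be the cone of polynomials of degree at most $d$ that are nonnegative on $\Omega$. Put $\bar\Omega=\Omega\cup\{\infty\}$. On the half-line we call $0$ and $\infty$ *endpoints*. The line has no endpoints.

**Proposition 3 ([11])** *The cone $\mathcal P^*$ is the conic hull of the vectors $v(t)$, $t\in\bar\Omega$.*

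Hence, if $p\in\mathcal P$ is nonzero and $t_1,\dots,t_r$ are its distinct roots in $\bar\Omega$, then the vectors complementary to $p$ are
$$c=\sum_{i=1}^rw_iv(t_i),\qquad w_i\ge0.\tag{1}$$
The vectors $v(t_i)$ are independent, and every $t_i$ that is not an endpoint is a multiple root.

**Definition 4** *A pair $(p,c)\in C(\mathcal P)$ is* simple *if $p\ne0$, the roots $t_i$ that are not endpoints are exactly double, all other roots of $p$ in $\mathbb C\cup\{\infty\}$ are simple, and all $w_i$ are positive.*

**Lemma 5** *The non-simple pairs with $p\neq0$ form a semialgebraic set of dimension less than $N$.*

**Proof.** Fix the pattern of the roots and of the zero weights. A root of multiplicity $e$ imposes $e$ conditions on $p$ if it is an endpoint, and $e-1$ conditions otherwise. So $p$ ranges over a set of dimension at most $N-r$, with equality only for the multiplicities of Definition 4. The weights add $r$ dimensions if all of them are positive, and fewer otherwise. ∎

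The *Bezoutian* of two polynomials is
$$\operatorname{Bez}(f,h)(x,y)=\frac{f(x)h(y)-h(x)f(y)}{y-x}.$$
Put $f^{[k]}(t)=\sum_{j>k}f_jt^{j-k-1}$. This is the coefficient of $y^k$ in $(f(y)-f(t))/(y-t)$. The coefficient of $y^k$ in $\operatorname{Bez}(p,gp')(t,y)$ is therefore
$$R_k=p\,(gp')^{[k]}-gp'\,p^{[k]}.\tag{2}$$
It has degree less than $d$ in $t$, and its coefficients are quadratic in those of $p$.

We also need the equations of the secant varieties of the moment curve.

**Proposition 6 ([10], [6])** *Let $r\ge1$ and $L\ge2r-2$. The ideal of the polynomials in $c_0,\dots,c_L$ that vanish identically under the substitution $c_k=\sum_{i=1}^{r-1}w_ix_i^k$ is generated by the maximal minors of the $r\times(L-r+2)$ Hankel matrix $(c_{i+j})$.*

## 3 Main Results

### 3.1 A square system of full rank

Let $M(p)$ be the $N\times N$ matrix whose rows are the coefficient vectors of
$$\begin{aligned}&p,\ \ p',\ \ tp',\ \ t^2p'-d\,tp,\ \ R_0,\dots,R_{d-4}&&\text{on the line},\\&p,\ \ tp',\ \ R_0,\dots,R_{d-2}&&\text{on the half-line}.\end{aligned}\tag{3}$$
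Our first system is
$$\Phi(p,c)\stackrel{\rm def}{=}M(p)\,c=0.$$
The rows that are linear in $p$ give the bilinear relations of [14]. For quartics on the line there is one further equation:
$$(2p_0p_2-p_1^2)c_0+(3p_0p_3-p_1p_2)c_1+(4p_0p_4-p_1p_3)c_2-p_1p_4c_3=0.$$

**Lemma 7** *If $\tau$ is a multiple root of a complex polynomial $p\neq0$, or a root at an endpoint, then $M(p)v(\tau)=0$. Up to a nonzero constant, $\det M(p)$ equals $\operatorname{Disc}(p)$ on the line and $p_0p_d\operatorname{Disc}(p)$ on the half-line.*

**Proof.** By (2), every polynomial in (3) lies in the ideal generated by $p$ and $gp'$. This proves the first claim for finite $\tau$. The coefficient of $t^d$ in each of these polynomials is a multiple of $p_d$ or $p_{d-1}$ on the line, and a multiple of $p_d$ on the half-line. This proves it for $\tau=\infty$.

It follows that $\det M$ is divisible by the stated squarefree polynomial. The degrees agree, since $4+2(d-3)=2d-2$ and $2+2(d-1)=2d$. Finally, take $p=1+t^d$. Then $R_k=d\,t^{d-k-2}$ on the line and $R_k=d\,t^{d-k-1}$ on the half-line. The remaining rows span $1,t,t^{d-1},t^d$ in the first case and $1,t^d$ in the second. So $\det M$ is not identically zero. ∎

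**Theorem 8** *The components of $\Phi$ are relations for $\mathcal P$. Near every simple pair there are analytic coordinates $(u,s)$ and an invertible analytic matrix $U$ such that*
$$\Phi=U\cdot(u_1s_1,\dots,u_rs_r,s_{r+1},\dots,s_N)^\top,\qquad s_1,\dots,s_r>0.\tag{4}$$
*In particular, $\Phi$ has rank $N$ at the pair, and near the pair its zero set is exactly $C(\mathcal P)$.*

**Proof.** The first claim follows from (1), Lemma 7 and $M(0)=0$.

Let $(p^*,c^*)$ be simple, with roots $t_i$ and weights $w_i$ as in (1). We define functions $u_1,\dots,u_r$ near $p^*$. If $t_i$ is a finite double root, let $\tau_i(p)$ be the root of $p'$ near $t_i$, and put $u_i(p)=p(\tau_i(p))$. Then $\nabla u_i=v(\tau_i(p))$. For a double root at $\infty$, do the same with the reversed polynomial $t^dp(1/t)$. For an endpoint, take $u_i=p_0$ or $u_i=p_d$. In all cases $\nabla u_i(p^*)=v(t_i)$, so these functions extend to analytic coordinates $u_1,\dots,u_N$.

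For $i\le r$, Lemma 7 shows that $M\nabla u_i$ vanishes on $\{u_i=0\}$. Hence $M\nabla u_i=u_iU_i$ for an analytic vector $U_i$. For $i>r$ put $U_i=M\nabla u_i$. The matrix $U$ with these columns satisfies
$$\det M\cdot\det(\nabla u_1,\dots,\nabla u_N)=u_1\cdots u_r\det U.$$

In the product formula for the discriminant, the only factors that vanish at $p^*$ are the squared differences of the pairs of roots that merge at a double root. Such a factor is the discriminant of a quadratic factor of $p$ that depends analytically on $p$. It has nonzero gradient and the same zero set as the corresponding $u_i$, so it is $u_i$ times a nonvanishing function. (For a root at $\infty$, make a projective change of variable first.) By Lemma 7, $\det M$ is thus $u_1\cdots u_r$ times a nonvanishing function, and $U$ is invertible.

Define $s$ by $c=\sum_{i=1}^Ns_i\nabla u_i(p)$. This gives (4), with $s_i=w_i>0$ for $i\le r$ at $(p^*,c^*)$. Near this pair the zero set of $\Phi$ is
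$$u_1=\dots=u_r=s_{r+1}=\dots=s_N=0.$$
On this set $p$ has the same root pattern and sign as $p^*$, and $c$ has the form (1). So the set lies in $C(\mathcal P)$. ∎

Consider now the problem of minimizing $\langle f,p\rangle$ subject to $Ap=b$ and $p\in\mathcal P$. Its optimality conditions give the square system
$$Ap=b,\qquad A^\top y+c=f,\qquad\Phi(p,c)=0.\tag{5}$$

**Corollary 9** *Fix a matrix $A$ with at least one row. For almost all $(b,f)$, the Jacobian of (5) is nonsingular at every solution with $(p,c)\in C(\mathcal P)$. Newton's method for (5) then converges quadratically from all points sufficiently close to such a solution.*

**Proof.** Let $\Theta(p,c,y)=(Ap,A^\top y+c)$ for $(p,c)\in C(\mathcal P)$. The pairs with $p=0$ give $b=0$. By Lemma 5, the other non-simple pairs also give a set of values of measure zero. By Theorem 8, the simple pairs form an $N$-dimensional analytic manifold with tangent spaces $\ker D\Phi$. Over this manifold the source and target of $\Theta$ have the same dimension, and almost every value is regular by Sard's theorem. At a regular point $D\Theta$ is injective on the tangent space, which means that the Jacobian of (5) has zero kernel. ∎

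The semidefinite formulation does not share this property. On the line, a simple pair with $r\le n-2$ has $p=q^2u$, where $u$ is a strictly positive binary form of degree at least four. Such a $p$ has a continuum of positive semidefinite Gram matrices, so the semidefinite optimal solutions are not isolated. Note also that (5) does not depend on the number $r$ of active points.

**Remark 10** *On the line, no family of relations has rank $N$ at a non-simple pair with $p\neq0$.* To see this, for $0\le r\le n$ let $Z_r$ be the closure of the set of complex pairs $(q^2u,\sum_{i\le r}w_iv(x_i))$, where $q$ is a binary form with roots $x_1,\dots,x_r$. These are distinct irreducible varieties of dimension $N$. Each contains a Zariski dense set of points of $C(\mathcal P)$, so all relations vanish on it. A non-simple pair with exactly $r$ positive weights lies on both $Z_r$ and $Z_{r+1}$. Relations of rank $N$ would confine both varieties, near the pair, to one complex manifold of dimension $N$, which is impossible.

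### 3.2 The central path

The second system is no harder to derive for matrix polynomials, so we work in that setting. Let $n\ge0$, and let $P=(P_0,\dots,P_{2n})$ and $C=(C_0,\dots,C_{2n})$ be sequences of real symmetric matrices of a fixed order. Put $\langle P,C\rangle=\sum_k\operatorname{tr}P_kC_k$ and $H(C)=(C_{i+j})_{i,j=0}^n$.

A symmetric block matrix $W=(W_{rs})_{r,s=0}^n$ is a *Gram matrix* of $P$ if $P_k=\sum_{r+s=k}W_{rs}$ for all $k$. The polynomial $\sum_kP_kt^k$ is positive semidefinite on $\mathbb R$ if and only if it has a positive semidefinite Gram matrix [3]. Since $\langle P,C\rangle=\operatorname{tr}WH(C)$, the dual cone is $\{C\mid H(C)\succeq0\}$, and complementarity means $WH(C)=0$. The central pairs are those with $H(C)\succ0$ and
$$P=\mu\nabla\log\det H(C),\qquad\mu>0,$$
that is, those for which $\mu H(C)^{-1}$ is a Gram matrix of $P$.

Write $\beta_{a,k}=\operatorname{Bez}(t^a,t^k)=\sum_{i,j}\beta_{a,k}^{ij}x^iy^j$. For $0\le a\le2n+1$ define the symmetric matrix $T_a(P,C)=\sum_{k,i,j}\beta_{a,k}^{ij}C_iP_kC_j$. Explicitly,
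$$T_a=\sum_{k>a}\sum_{i=a}^{k-1}C_iP_kC_{a+k-1-i}-\sum_{k<a}\sum_{i=k}^{a-1}C_iP_kC_{a+k-1-i}.\tag{6}$$
In the scalar case $T_a=[\operatorname{Bez}(t^a,p)]$. Although $T_a$ involves no Gram matrix, it is a combination of the blocks of $WH(C)$.

**Lemma 11** *Let $W$ be a Gram matrix of $P$, and let $Z=WH(C)$. If $a=b+e$ with $0\le b\le n+1$ and $0\le e\le n$, then*
$$T_a=\sum_{r=0}^n\sum_{i,j}\beta_{b,r}^{ij}\,C_{e+i}Z_{rj}+\sum_{s=0}^n\sum_{i,j}\beta_{e,s}^{ij}\,(Z_{si})^\top C_{b+j}.\tag{7}$$
*Moreover, $\sum_kP_kC_k=\sum_rZ_{rr}$.*

**Proof.** Multiplying by $y-x$ verifies the identity
$$\beta_{b+e,\,r+s}=x^ey^s\beta_{b,r}+x^ry^b\beta_{e,s}.$$
Substitute it into $T_a=\sum\beta_{a,r+s}^{ij}C_iW_{rs}C_j$. Sum the first part over $s$, using $\sum_sW_{rs}C_{s+j}=Z_{rj}$. Sum the second part over $r$, using $\sum_rC_{i+r}W_{rs}=(Z_{si})^\top$. All indices are in range, because $\beta_{b,r}$ has degree at most $n$ in each variable and $\beta_{e,s}$ has degree at most $n-1$ in each variable. The last claim follows from the definition of $Z$. ∎

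**Theorem 12** *Consider the $2n+1$ symmetric matrix equations*
$$\sum_k(P_kC_k+C_kP_k)=2(n+1)\mu I,\qquad T_a(P,C)=-\mu\,a\,C_{a-1}\quad(0\le a<2n),\tag{8}$$
*where the right-hand side is zero for $a=0$. For $\mu=0$ they hold at every complementary pair. If $H(C)\succ0$, then for every real $\mu$ their unique solution is $P=\mu\nabla\log\det H(C)$.*

**Proof.** Suppose that $Z=\mu I$. The power $y^r$ occurs in $\beta_{b,r}$ only if $r<b$, and then only in the term $-x^{b-1}y^r$. So the first sum in (7) is $-\mu bC_{a-1}$. In the same way the second sum is $-\mu eC_{a-1}$. Hence (8) holds. This covers the complementary pairs, and also $P=\mu\nabla\log\det H(C)$.

It remains to prove uniqueness. Fix $C$ with $H(C)\succ0$. As (8) is linear in $P$, we may assume that $\mu=0$.

For $0\le j\le n$, there is a block column $V=(V_0,\dots,V_j)$ with $V_j=I$ and $\sum_rC_{i+r}V_r=0$ for $i<j$. The Schur complement $h_j=\sum_rC_{j+r}V_r$ is positive definite. For symmetric $S$, let $P^{j,S}$ be the polynomial with Gram matrix $VSV^\top$. It has degree at most $2j$, and its coefficient of $t^{2j}$ is $S$.

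Apply Lemma 11 to $P^{j,S}$, with $j$ in place of $n$. Only the last block column of $Z$ can be nonzero, and $Z_{rj}=V_rSh_j$. So the second sum in (7) vanishes. The power $y^j$ occurs in $\beta_{b,r}$ only for $b=j+1$, and then only in the term $-x^ry^j$. Since we can take $b\le j$ whenever $a\le2j$, we obtain
$$T_a(P^{j,S},C)=0\quad(a\le2j),\qquad T_{2j+1}(P^{j,S},C)=-h_jSh_j,\qquad\sum_kP_k^{j,S}C_k=Sh_j.\tag{9}$$

The bilinear form $\omega(Q,P)=\sum_a\operatorname{tr}Q_aT_a(P,C)$ is skew-symmetric. Indeed, $\beta_{a,k}^{ij}$ is skew in $(a,k)$ and symmetric in $(i,j)$, and all the matrices are symmetric.

We claim that if $\deg P\le2j$ and $T_a(P,C)=0$ for all $a<2j$, then $P=P^{j,S}$ for some $S$. This is clear for $j=0$. Assume it for some $j<n$, and let $P$ satisfy the hypothesis for $j+1$. By (9) we may subtract $P^{j+1,P_{2j+2}}$, so assume that $\deg P\le2j+1$. For every symmetric $S$,
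$$0=\omega(P^{j,S},P)=-\omega(P,P^{j,S})=\operatorname{tr}(P_{2j+1}h_jSh_j).$$
Hence $P_{2j+1}=0$, and $P=P^{j,S}$ for some $S$ by induction. Now $0=T_{2j+1}(P,C)=-h_jSh_j$ gives $P=0$. This proves the claim.

A solution of (8) with $\mu=0$ is therefore of the form $P^{n,S}$. By (9), the first equation reads $Sh_n+h_nS=0$. Since $h_n\succ0$, it follows that $S=0$. ∎

For matrix polynomials of degree at most $d$ that are positive semidefinite on the half-line, put
$$H_0(C)=(C_{i+j})_{0\le i,j\le d/2},\qquad H_1(C)=(C_{i+j+1})_{0\le i,j\le(d-1)/2}.$$

**Corollary 13** *Theorem 12 holds on the half-line, with $H_0\oplus H_1$ in place of $H$ and with the equations*
$$\sum_k(P_kC_k+C_kP_k)=2(d+1)\mu I,\qquad T_a(P,C)=-\mu(2a-1)C_{a-1}\quad(1\le a\le d).\tag{10}$$

**Proof.** Put $\tilde P(t)=P(t^2)$ and $\tilde C=(C_0,0,C_1,0,\dots,C_d)$. Taking even parts of polynomials shows that $C$ is in the dual cone for the half-line exactly when $\tilde C$ is in the dual cone for the line. So complementary pairs go to complementary pairs. Sorting the indices by parity turns $H(\tilde C)$ into $H_0\oplus H_1$. In particular, the solution of (8) for $\tilde C$ is even. By (6),
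$$T_{2a}(\tilde P,\tilde C)=0,\qquad T_{2a-1}(\tilde P,\tilde C)=T_a(P,C).$$
Thus (8) for $(\tilde P,\tilde C)$, with $n=d$, is exactly (10). ∎

From now on we return to the scalar cones of Section 2.

**Corollary 14** *$\delta(\mathcal P)=3$.*

**Proof.** The space of bilinear relations has dimension $4<N$ on the line and $2<N$ on the half-line [14, Theorem 28 and Corollary 35]. So $\delta\ge3$ by Lemma 2. Theorem 8 gives rank $N$ at the simple pairs. The systems (8) and (10) with $\mu=0$ give rank $N$ at the pairs $(0,c)$ with $c$ interior, since they are invertible linear systems in $p$. By Lemma 5 the remaining pairs form a semialgebraic set of dimension less than $N$, so its complement in $C(\mathcal P)$ is dense. ∎

The next result shows that, on the line, one polynomial system cannot replace both $\Phi$ and (8).

**Proposition 15** *On the line, let $G(p,c,\mu)$ be a polynomial map that vanishes at every central pair with parameter $\mu>0$. Then $G(\cdot,\cdot,0)$ has rank less than $N$ at every pair $(p,0)$ with $p$ interior to $\mathcal P$.*

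**Proof.** The gradient of $\log\det H$ is an analytic diffeomorphism from $\operatorname{int}\mathcal P^*$ onto $\operatorname{int}\mathcal P$. Its inverse $\gamma$ is the negative gradient of the conjugate barrier, so it is unbounded near every boundary point of $\mathcal P$. The central pairs are $(p,\mu\gamma(p))$. Expanding $G(p,\mu\gamma(p),\mu)=0$ in powers of $\mu$ gives $G(p,0,0)=0$ and
$$\partial_cG(p,0,0)\,\gamma(p)=-\partial_\mu G(p,0,0).$$
If the rank were $N$ at some $(p,0)$, then $\gamma$ would be rational by Cramer's rule.

The boundary of $\mathcal P$ is Zariski dense in $\{\operatorname{Disc}=0\}$. So $\operatorname{Disc}$ would divide the denominator of some component of $\gamma$, written in lowest terms. But $\gamma$ is analytic at the interior point $(1+t^2)^n$, where $\operatorname{Disc}$ vanishes. The numerator would then vanish on an open piece of the irreducible complex hypersurface $\{\operatorname{Disc}=0\}$, and so be divisible by $\operatorname{Disc}$, a contradiction. ∎

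### 3.3 Completeness

The cubic relations in (8) and (10), with $\mu=0$, can be written in both cases as
$$[\operatorname{Bez}(t^ag,p)],\qquad0\le a<d.\tag{11}$$

**Theorem 16** *Let $F$ be a relation for $\mathcal P$, of any degree. Then for some $e\ge0$ the polynomial $p_d^{\,e}F$ lies in the ideal generated by the $d+1$ components of $\Phi$ and the $d$ polynomials (11).*

In the proof we use moments of all orders. Let
$$\mathcal A=\mathbb R[p_0,\dots,p_d,1/p_d],\qquad\mathcal S=\mathcal A[c_0,c_1,c_2,\dots],$$
and let $J\subset\mathcal S$ be the ideal generated by
$$[fp],\qquad[fgp'],\qquad[\operatorname{Bez}(fg,p)]\qquad(f\in\mathcal A[t]).\tag{12}$$

For $r\ge1$, put $q(t)=\prod_{i=1}^r(t-x_i)$ and $\Delta=\prod_{i<j}(x_i-x_j)$. Let $\Lambda_r$ be the ring of symmetric polynomials in $x_1,\dots,x_r$ over $\mathcal A$. It is a polynomial ring in the non-leading coefficients of $q$. Let $\mathfrak a_r\subset\Lambda_r$ be the ideal generated by the coefficients of the two remainders $p\bmod q$ and $gp\bmod q^2$. We call $(p,x)$ *admissible* if $p\in\mathcal P$, $p_d\ne0$, and the $x_i$ are distinct roots of $p$ in $\Omega$.

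**Lemma 17** *If $h\in\Lambda_r$ vanishes at all admissible points, then $h\in\mathfrak a_r$.*

**Proof.** If $2r>d+\deg g$, then $gp$ is its own remainder, and $\mathfrak a_r$ contains the unit $p_d$. Assume that $2r\le d+\deg g$. Division with remainder by a monic polynomial is an invertible polynomial change of coefficients, and we use it to compute $\Lambda_r/\mathfrak a_r$.

On the line, $p=q^2u$ in the quotient, which is the polynomial ring in the coefficients of $q$ and $u$ with $p_d$ inverted. The points where $q$ has distinct real roots and $u$ is strictly positive of full degree are admissible, and they form a nonempty open set. So $h$ is zero in the quotient.

On the half-line, the first remainder lets us write $p=q(qu+s)$ with $\deg s<r$. Let $\lambda=s_{r-1}$. Then
$$tp\bmod q^2=q\,(ts-\lambda q).$$
Since $q$ is monic, the coefficients of this polynomial generate the same ideal as those of $ts-\lambda q$. These express $s_0,\dots,s_{r-2}$ in terms of $\lambda$ and $q$, and leave the single equation $\lambda q(0)=0$. So the quotient is a localization of the reduced ring $\mathbb R[q,u,\lambda]/(\lambda q(0))$.

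On the component $\lambda=0$ we have $p=q^2u$. (If $2r=d+1$, then $u=0$ and $\lambda=p_d$, so the localization removes this component.) On the component $q=tq_1$ we have $p=tq_1^2(tu+\lambda)$. Each component that remains contains a nonempty real open set of admissible points: take the free roots distinct and positive, and take positive coefficients in the last factor. Again $h$ is zero in the quotient. ∎

**Lemma 18** *If $h\in\mathfrak a_r$, then $[\Delta^2h]\in J$.*

**Proof.** It suffices to treat $h=h_0\varrho$, where $h_0\in\Lambda_r$ and $\varrho$ is a coefficient of one of the two remainders. Let $L_i(t)=\prod_{j\ne i}(t-x_j)/(x_i-x_j)$, and note that $\Delta L_i$ is a polynomial. By (12), the bracket of any multiple of $p(x_i)$ or of $(gp')(x_i)$ lies in $J$. Since $p\bmod q=\sum_ip(x_i)L_i$, this settles the first remainder.

For the second, put $f=gp$. Hermite's interpolation formula gives
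$$f\bmod q^2=\sum_iL_i(t)^2\Big(f(x_i)+(t-x_i)f'(x_i)-2(t-x_i)f(x_i)\sum_{j\ne i}\frac1{x_i-x_j}\Big).$$
Multiply by $\Delta^2h_0$. As $f'=g'p+gp'$, the first two terms of each summand contribute elements of $J$. Put $G_i=\Delta^2h_0L_i^2\,(t-x_i)$, which is a polynomial. The remaining terms add up to
$$-2\sum_{i<j}\frac{G_if(x_i)-G_jf(x_j)}{x_i-x_j}.$$
Exchanging $x_i$ and $x_j$ turns $G_i$ into $G_j$. Expanding $G_i$ into monomials therefore writes the $(i,j)$ term as a combination of the polynomials $\operatorname{Bez}(t^b,t^agp)(x_i,x_j)$, with coefficients that involve neither $x_i$ nor $x_j$. Finally,
$$\operatorname{Bez}(f_1,f_2p)=\operatorname{Bez}(f_1f_2,p)+\big(f_1(x)p(y)+f_1(y)p(x)\big)\frac{f_2(y)-f_2(x)}{y-x}.$$
With $f_1=t^b$ and $f_2=t^ag$, this shows that $[\operatorname{Bez}(t^b,t^agp)]\in J$. ∎

**Proof of Theorem 16.** We first show that $F\in J$, and then reduce the generators (12) to the stated ones.

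Let $\mathcal C$ be the set of pairs $(p,(c_k)_{k\ge0})$ with $c_k=\sum_iw_ix_i^k$, where $(p,x)$ is admissible and $w\ge0$. The sum may have any length, including zero. The relation $F$ vanishes on $\mathcal C$. So does $J$. For the third family in (12), this is because $\operatorname{Bez}(fg,p)$ vanishes at pairs of distinct roots of $p$ and equals $fgp'-(fg)'p$ on the diagonal.

Let $\rho_r$ be the $\mathcal A$-algebra homomorphism on $\mathcal S$ given by $c_k\mapsto m_k=\sum_{i=1}^rw_ix_i^k$, where the $w_i$ and $x_i$ are now indeterminates. By Proposition 6, $\ker\rho_{r-1}$ is generated by the minors of order $r$ of the infinite Hankel matrix with $r$ rows.

By Lemma 2 we may assume that $F$ is homogeneous of degree $\kappa\ge1$ in $c$, so that $F\in\ker\rho_0$. Suppose, more generally, that $F\in\mathcal S$ is homogeneous of degree $\kappa$, vanishes on $\mathcal C$, and lies in $\ker\rho_{r-1}$ for some $r\le\kappa$. We move it into $\ker\rho_r$ by subtracting an element of $J$.

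Under $\rho_r$, a Hankel minor of order $r$ becomes $w_1\cdots w_r$ times a product of two alternating polynomials in $x$. This is $w_1\cdots w_r\Delta^2$ times a symmetric polynomial. Reducing $t^k$ modulo $q$ shows that each $m_k$ is a $\Lambda_r$-linear combination of $m_0,\dots,m_{r-1}$. Hence
$$\rho_r(F)=w_1\cdots w_r\,\Delta^2\sum_{|\alpha|=\kappa-r}h_\alpha\,m_0^{\alpha_0}\cdots m_{r-1}^{\alpha_{r-1}},\qquad h_\alpha\in\Lambda_r.$$
At an admissible $(p,x)$ this vanishes for all $w>0$, and $(m_0,\dots,m_{r-1})$ then ranges over an open set. So every $h_\alpha$ vanishes at the admissible points. By Lemmas 17 and 18,
$$G=\frac1{r!}\sum_\alpha[\Delta^2h_\alpha]\,c_0^{\alpha_0}\cdots c_{r-1}^{\alpha_{r-1}}$$
belongs to $J$.

The polynomial $\Delta^2h_\alpha$ is symmetric, and it vanishes when two of its arguments coincide. Therefore
$$\rho_r([\Delta^2h_\alpha])=r!\,w_1\cdots w_r\Delta^2h_\alpha,$$
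and $F-G\in\ker\rho_r$. The difference is again homogeneous of degree $\kappa$ and vanishes on $\mathcal C$. After the steps $r=1,\dots,\kappa$ we reach an element of degree $\kappa$ in $\ker\rho_\kappa$. This ideal is generated in degree $\kappa+1$, so the element is zero. Thus $F\in J$.

Now let $J_0\subset\mathcal S$ be generated by the components of $\Phi$, the polynomials (11), and the elements $[t^jp]$ with $j\ge1$. We check that $J\subset J_0$.

- The element $[p]$ is a component of $\Phi$, so $J_0$ contains every $[fp]$.
- Since $\operatorname{Bez}(hp,p)$ is a multiple of $p(x)p(y)$, we may reduce $f$ modulo $p$ in the other two families of (12). For the third family this leaves (11).
- The polynomial $p^{[k]}$ has degree $d-k-1$ and invertible leading coefficient $p_d$. So the $p^{[k]}$ whose indices occur in (3), together with $1,t,t^2$ on the line or with $1$ on the half-line, form an $\mathcal A$-basis of the polynomials of degree less than $d$. For $f$ in this basis, (2) and (3) show that $[fgp']$ is, up to sign and modulo the first family, a component of $\Phi$.

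Hence $F\in J_0$. The equations $[t^jp]=0$, $j\ge1$, can be solved successively for $c_{d+1},c_{d+2},\dots$ over $\mathcal A$. Substituting the solutions leaves $F$, $\Phi$ and (11) unchanged, since they involve only $c_0,\dots,c_d$. It writes $F$ as a combination of $\Phi$ and (11) over $\mathcal A[c_0,\dots,c_d]$. Clearing the powers of $p_d$ completes the proof. ∎

On the line, a rotation of the two homogeneous variables is an automorphism of $\mathcal P$, and it can make the leading coefficient of any given $p\ne0$ nonzero. So in that case the relations of degree at most three generate all relations locally at every pair with $p\neq0$, however degenerate the pair is.

## 4 More Cones

### 4.1 Univariate cones obtained by linear isomorphism

By [14, Section 5], the cone of nonnegative trigonometric polynomials of degree $n$ is linearly isomorphic to the cone for the line with $d=2n$. The cones of polynomials nonnegative on an interval, of nonnegative cosine polynomials, and of nonnegative exponential polynomials are linearly isomorphic to the cone for the half-line.

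The results of Section 3 transfer to these cones by a linear substitution. In particular, their complementarity degree is three, provided that the dimension is at least five in the trigonometric case and at least three in the other cases.

### 4.2 Forms in several variables

Let $\mathcal P_{m,2n}$ and $\Sigma_{m,2n}$ be the cones of nonnegative forms and of sums of squares of degree $2n$ in the variables $z_1,\dots,z_m$. Now $N=\binom{m+2n-1}{2n}$, and $\varepsilon_x$ denotes evaluation at $x$. A form is *singular* at $x\neq0$ if its gradient vanishes there.

**Theorem 19** *Let $m\ge3$ and $n\ge2$.*

1. *Let $\mathcal K$ be a proper cone with $\Sigma_{m,2n}\subseteq\mathcal K\subseteq\mathcal P_{m,2n}$. Every relation for $\mathcal K$ that is linear in $p$ and has degree at most $n$ in $c$ is a combination of the $m^2$ forms $\langle z_l\partial_jp,c\rangle$, with coefficients polynomial in $c$. Consequently $\delta(\mathcal K)\ge n+2$.*
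2. *If the relations of degree at most $D$ for $\mathcal P_{m,2n}$ have rank $N$ at some complementary pair $(p,\varepsilon_x)$ with $x\ne0$, then*
$$D\ge1+\frac{(2n-1)^{m-2}-1}{N-1}.$$
*The same lower bound holds for $\delta(\mathcal P_{m,2n})$.*

**Proof.** For $1\le k\le n$, let $U_k\subset(\mathbb C^m)^k$ be the set of tuples $(x^1,\dots,x^k)$ of nonzero, pairwise non-proportional vectors. Its complement has codimension at least $m-1\ge2$. On $U_k$ the $km$ functionals $p\mapsto\partial_jp(x^i)$ are independent. Indeed, for each $l\ne i$ choose a linear form that vanishes at $x^l$ but not at $x^i$. The multiples of the product of their squares have zero gradient at each such $x^l$, and arbitrary gradient at $x^i$.

*Part 1.* Let $F$ be a relation that is linear in $p$ and homogeneous of degree $k\le n$ in $c$. Let $k!\,f(p;x^1,\dots,x^k)$ be the coefficient of $w_1\cdots w_k$ in $F(p,\sum_iw_i\varepsilon_{x^i})$. Then $f$ is a form of degree $2n$ in each $x^i$, and $F$ is recovered by applying $c$ to $f$ in each of these variables.

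Fix a real tuple in $U_k$, and let $I$ be the product of the homogeneous ideals of its $k$ points. The functional $f$ vanishes on the squares of the forms of degree $n$ in $I$. Since $I$ is generated in degree $k\le n$, these squares span the part of $I^2$ of degree $2n$. A product of $j$ ideals generated by linear forms has Castelnuovo–Mumford regularity $j$ [4]. So in degree $2n\ge2k$ the ideal $I^2$ agrees with its saturation, which consists of the forms singular at every $x^i$.

Thus $f$ lies in the span of the functionals $\partial_jp(x^i)$. By Zariski density this holds on all of $U_k$, so
$$f=\sum_{i,j}a_{ij}(x^1,\dots,x^k)\,\partial_jp(x^i)$$
with unique coefficients $a_{ij}$, which are regular on $U_k$ by Cramer's rule. Because the complement has codimension at least two, they are polynomials. By uniqueness, $a_{ij}$ is real, linear in $x^i$, and homogeneous of degree $2n$ in each of the other vectors. Applying $c$ in each variable gives the required expression for $F$.

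The pairs $(0,c)$ with $c$ interior form an open subset of $C(\mathcal K)$. At such a pair, only the components of a relation that are linear in $p$ contribute to its gradient. So the relations of degree at most $n+1$ have rank at most $m^2$ there. Since $m^2<\binom{m+3}4\le N$, we get $\delta(\mathcal K)\ge n+2$.

*Part 2.* Let $E$ be the space of forms singular at $x$, and let $E'$ be the space of forms vanishing at $x$. Their dimensions are $N-m$ and $N-1$. We work in an affine chart centered at $x$. Since rank is lower semicontinuous, we may perturb $p$ so that $x$ is its only real projective zero and its Hessian there is positive definite.

Near such a pair, $C(\mathcal P_{m,2n})$ is the $N$-dimensional manifold of pairs $(q,w\varepsilon_y)$ with $q$ singular at $y$. All these pairs are of the type considered in Part 2, so the claim about $\delta$ follows from the claim about $D$.

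For a relation $F$ of degree at most $D$, put $X_F(q)=\nabla_cF(q,\varepsilon_x)$ for $q\in E$. This is a form whose coefficients have degree at most $D-1$ in $q$. Differentiating the identity $F(q,w\varepsilon_x)=0$ in $w$ gives $X_F(q)\in E'$.

By the rank assumption, the common kernel of the gradients at $(p,\varepsilon_x)$ is the tangent space of the manifold above. As the Hessian is nonsingular, its only vectors of the form $(0,h)$ have $h\in\mathbb R\varepsilon_x$. Hence the forms $X_F(p)$ span $E'$. Choose $N-1$ relations that give a basis, and let $\mathcal D(q)$ be the determinant of the corresponding vectors $X_F(q)$ in $E'$. This is a nonzero polynomial on $E$, and
$$\deg\mathcal D\le(N-1)(D-1).\tag{13}$$

If a nonnegative $q\in E$ has a second projective zero $y$, then $F(q,\varepsilon_x+w\varepsilon_y)=0$ for all $w\ge0$. So every $X_F(q)$ vanishes at $y$, and $\mathcal D(q)=0$. The complex pairs $(y,q)$ with $y\ne x$ and $q$ singular at both $x$ and $y$ form an irreducible variety of dimension $(m-1)+(N-2m)=\dim E-1$. The real pairs with $q\ge0$ are Zariski dense in it, because they include all real pairs near one in which $q$ has exactly two real zeros, both nondegenerate. Therefore $\mathcal D$ vanishes on the closure $Y$ of the image of this variety in $E\otimes\mathbb C$.

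It remains to bound the degree of $Y$ from below. Choose a univariate polynomial $\phi$ of degree $2n$, with $\phi(0)=\phi'(0)=0$, that has $2n-1$ distinct critical values $\nu_0=0,\nu_1,\dots,\nu_{2n-2}$. Choose $\lambda_2,\dots,\lambda_{m-1}$ so that the $(2n-1)^{m-2}$ sums $\sum_{i\ge2}\lambda_i\nu_{j_i}$ are distinct. In affine coordinates $\zeta$, consider the line
$$q_s=s\,\phi(\zeta_1)+\sum_{i=2}^{m-1}\lambda_i\phi(\zeta_i).$$
For $s\ne0$, the form $q_s$ has no singular point at infinity and only finitely many singular points in all, and the origin is a nondegenerate one. There is another singular point exactly when $s\nu_{j_1}+\sum_{i\ge2}\lambda_i\nu_{j_i}=0$ for some indices that are not all zero.

Taking $j_1=1$ gives $(2n-1)^{m-2}-1$ distinct nonzero values of $s$ with $q_s\in Y$. The fibers over these points are finite, so $Y$ is an irreducible hypersurface. For general $s$, the origin is the only singular point of $q_s$. Since it is nondegenerate, the same is true of all nearby forms in $E\otimes\mathbb C$, so $q_s\notin Y$. The line is thus not contained in $Y$, and
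$$\deg\mathcal D\ge\deg Y\ge(2n-1)^{m-2}-1.$$
Together with (13), this proves the bound. ∎

For fixed $n$ the dimension $N$ is polynomial in $m$, so the second bound is exponential in $m$. The pairs that it concerns are those that arise in minimizing a form with a unique projective minimizer on the sphere. Combining Theorem 19 with Corollary 14 and the semidefinite example of Section 1 gives a classification.

**Corollary 20** *Let $m\ge2$ and $n\ge1$, and let $\mathcal K$ be $\mathcal P_{m,2n}$ or $\Sigma_{m,2n}$. Then $\delta(\mathcal K)=2$ if $n=1$, and $\delta(\mathcal K)=3$ if $m=2$ and $n\ge2$. In all other cases $\delta(\mathcal K)\ge n+2\ge4$.*

## 5 Conclusion

The question raised in [14] was how simple the complementarity conditions of positive polynomials can be. In one variable, degree three is necessary and sufficient, apart from the low-dimensional symmetric cases. Explicit equations of that degree give a generically nonsingular optimality system and the central path, and they generate every other polynomial relation up to a power of the leading coefficient. In more variables no fixed degree suffices.

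We leave three questions open. Can the factor $p_d^{\,e}$ in Theorem 16 be removed if all cubic relations are allowed as generators? What is the complementarity degree of the cone of positive semidefinite matrix polynomials, for which we have only the central path equations? Finally, does Newton's method applied directly to (8) or (10) lead to a path-following algorithm with a polynomial iteration bound?

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim. **8** (1998), 746–768.

[2] R.-O. Buchweitz, W. Ebeling, and H.-C. Graf von Bothmer, *Low-dimensional singularities with free divisors as discriminants*, J. Algebraic Geom. **18** (2009), 371–406.

[3] M. D. Choi, T. Y. Lam, and B. Reznick, *Real zeros of positive semidefinite forms I*, Math. Z. **171** (1980), 1–26.

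[4] A. Conca and J. Herzog, *Castelnuovo–Mumford regularity of products of ideals*, Collect. Math. **54** (2003), 137–152.

[5] C. D'Andrea and J. Chipalkatti, *On the Jacobian ideal of the binary discriminant* (with an appendix by A. Abdesselam), Collect. Math. **58** (2007), 155–180.

[6] D. Eisenbud, *Linear sections of determinantal varieties*, Amer. J. Math. **110** (1988), 541–575.

[7] L. Faybusovich and M. Gekhtman, *Poisson brackets on rational functions and multi-Hamiltonian structure for integrable lattices*, Phys. Lett. A **272** (2000), 236–244.

[8] B. L. Feigin and A. V. Stoyanovsky, *Functional models for representations of current algebras and semi-infinite Schubert cells*, Funct. Anal. Appl. **28** (1994), 55–72.

[9] M. S. Gowda and J. Tao, *On the bilinearity rank of a proper cone and Lyapunov-like transformations*, Math. Program. **147** (2014), 155–170.

[10] L. Gruson and C. Peskine, *Courbes de l'espace projectif: variétés de sécantes*, Enumerative Geometry and Classical Algebraic Geometry, Progr. Math. 24, Birkhäuser, 1982, pp. 1–31.

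[11] S. Karlin and W. J. Studden, *Tchebycheff Systems, with Applications in Analysis and Statistics*, Wiley, 1966.

[12] H. Lee and B. Sturmfels, *Duality of multiple root loci*, J. Algebra **446** (2016), 499–526.

[13] Y. Nesterov, *Squared functional systems and optimization problems*, High Performance Optimization, Kluwer, 2000, pp. 405–440.

[14] N. Noyan, D. Papp, G. Rudolf, and F. Alizadeh, *Bilinearity rank of the cone of positive polynomials and related cones*, manuscript, October 2009; journal version in Math. Program. **129** (2011), 5–31. Statement numbers refer to the manuscript.

[15] M. Orlitzky, *Tight bounds on Lyapunov rank*, Optim. Lett. **16** (2022), 723–728.

[16] D. Papp and S. Yıldız, *Sum-of-squares optimization without semidefinite programming*, SIAM J. Optim. **29** (2019), 822–851.

[17] K. Saito, *Theory of logarithmic differential forms and logarithmic vector fields*, J. Fac. Sci. Univ. Tokyo Sect. IA Math. **27** (1980), 265–291.
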